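\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}

\title{Minimum-Time Transitions of Bounded Thermodynamic Length for the Quantum Parametric Oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a quantum oscillator with real frequency can be driven between two thermal states of equal entropy when the thermodynamic length $L$ of the control, the total variation of $\ln\omega$, is bounded. If this is the only constraint, every optimal control has at most three jumps. The minimum time is then an explicit one-dimensional minimum, asymptotic to $\pi e^{-L/2}/(2\omega_f)$ as $\omega_0/\omega_f\to\infty$, uniformly in $L$. If the frequency also has a fixed upper bound, and $L$ is a fixed multiple of $\ln(\omega_0/\omega_f)$, we find the minimum time asymptotically, with sharp constants. It grows as a power of $\omega_0/\omega_f$ when the multiple is less than two, and logarithmically otherwise.
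\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} 1975 Weinhold equipped the equilibrium states of a thermodynamic system with a metric \cite{Weinhold75}. A few years later, Salamon and Berry gave the corresponding length a dynamical meaning, by showing that it bounds from below the dissipation of a slow process of given duration \cite{Salamon83}. For a system in contact with a bath, short paths are therefore desirable. This article concerns an isolated system, for which a detour turns out to be necessary for speed.

The system is the quantum parametric oscillator, whose frequency must be lowered from $\omega_0$ to $\omega_f$ so that an initial thermal state is thermal again at the end. The temperature then drops by the factor $\gamma^2=\omega_0/\omega_f$. For real frequencies between fixed bounds, Salamon, Hoffmann, Rezek and Kosloff found a protocol with three jumps, whose duration is of order $\gamma/\omega_0$ \cite{Salamon09}. A quantitative form of the third law was based on this scaling \cite{Rezek09}. Stefanatos \cite{Stefanatos16}, extending work on traps that may become expulsive \cite{Stefanatos11}, then classified all the extremals of the problem and discovered that protocols with more jumps can be faster. In a sequel \cite{Stefanatos17} he showed that these protocols reach the target in a time of order $\ln\gamma/\omega_0$, an exponential improvement.

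The fast protocols open the trap and close it again many times. The thermodynamic length measures how much of this is done. Up to a constant factor it is the total variation $L$ of $\ln\omega$, and its least possible value $\Lambda=\ln(\omega_0/\omega_f)$ is attained by monotone expansions. The protocols of \cite{Stefanatos17} have length of order $\Lambda^2$. It is natural to ask how far they can be improved: how much of this length is needed, and what is the best time for a given length?

We first solve the problem in which only the length is bounded. Every optimal control then has at most three jumps (Theorem \ref{thm:main}). Thus each extremal of \cite{Stefanatos16} with several switchings is strictly slower than a three-jump control of the same length, and the additional switchings are caused by the frequency bounds. We obtain a speed limit, valid for all real frequency profiles,
\begin{equation}
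\label{intro}
T\geq\frac{e^{-L/2}}{\omega_f}\arccos\sqrt{\frac{\omega_f}{\omega_0}},
\end{equation}
which for every $L\geq\Lambda$ is attained up to a factor $1+O(1/\gamma)$ as $\gamma\to\infty$. We then restore the frequency bounds of \cite{Stefanatos16} and find the minimum time asymptotically, for large $\gamma$ and each fixed ratio $L/\Lambda$ (Theorem \ref{thm:bounded}). There is a threshold at $L=2\Lambda$. Below it the time is of order $\gamma^{2-L/\Lambda}$, while at and above it the time is logarithmic.

To our knowledge the length constraint has not been studied for this problem. The closest result is that of Chen and Muga \cite{ChenMuga10}, who bounded the duration in terms of the transient energy. Their estimate, combined with Lemma \ref{lem:energy} below, already suggests the order of magnitude of (\ref{intro}), though not its constant or the optimal controls. They also describe, crediting Vogels, the protocol with a single intermediate frequency which we prove to be the fastest monotone one. Bounds on the rate of change of the control were considered in \cite{Stefanatos10,Hoffmann13}. Several of our tools are known. The total variation of $\ln\omega$ bounds the excitation of an oscillator \cite{Visser99}. Quarter-wave stacks and the hyperbolic geometry of transfer matrices are standard in thin-film optics \cite{Macleod,Sanchez12}. Optimal controls of bounded variation jump where a primitive of the adjoint variable is extremal, see for example \cite{Casas17}. Switching on two lines of opposite slope comes from \cite{Stefanatos11,Stefanatos16}; see \cite{Andresen11} for the classical oscillator.

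Section \ref{sec:formulation} states the two problems. The first is solved in Section \ref{sec:solution}, and the second is treated in Section \ref{sec:bounded}. Section \ref{sec:examples} contains examples and Section \ref{sec:conclusion} the conclusions.

\section{Formulation of the Minimum-Time Problems}
\label{sec:formulation}

Consider the Hamiltonian $\hat H=\hat p^2/2m+m\omega^2(t)\hat q^2/2$, and a state which for $t<0$ is thermal with frequency $\omega_0$. We measure frequencies in units of $\omega_0$ and times in units of $1/\omega_0$, so that
\[
\omega_0=1,\qquad \omega_f=\gamma^{-2},\qquad \Lambda=2\ln\gamma,\qquad \gamma>1.
\]
The width $x_1$ of the state, relative to its initial value, obeys the Ermakov system
\begin{equation}
\label{system}
\dot x_1=x_2,\qquad \dot x_2=-\omega^2x_1+\frac{1}{x_1^3},
\end{equation}
with $x=(x_1,x_2)=(1,0)$ for $t\leq0$. The state at time $T$ is thermal with frequency $\omega_f$ exactly when $x(T)=(\gamma,0)$ \cite{Chen10,Stefanatos16}.

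\begin{mydef}
A \emph{control} of duration $T$ is a right-continuous positive function $\omega$, equal to $1$ for $t<0$ and to $\gamma^{-2}$ for $t\geq T$, such that $v=\ln\omega$ has bounded variation. It is a \emph{transition} if $x(T)=(\gamma,0)$. Its \emph{length} $L$ is the total variation of $v$, including the jumps at $0$ and $T$. If $dv=dv^+-dv^-$ is the Jordan decomposition, the total mass of $dv^+$ is the \emph{upward variation}. It equals $(L-\Lambda)/2$.
\end{mydef}

\begin{rem}
The equilibrium states having the initial entropy are obtained from one another by dilations, which form a unitary group with parameter $\ln\omega$. In any unitarily invariant Riemannian metric, such as the Bures metric, their line element is therefore a constant multiple of $|d\ln\omega|$. This is why we call $L$ the thermodynamic length. It refers to the path of equilibrium states defined by the control, which the actual state need not follow.
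\end{rem}

\begin{prob}
\label{prob:free}
Given $\gamma>1$ and $U\geq0$, find the least duration $T_*(\gamma,U)$ of a transition with upward variation at most $U$, that is, with $L\leq\Lambda+2U$.
\end{prob}

\begin{prob}
\label{prob:bounded}
Find the least duration $T_{\rm b}(\gamma,U)$ when in addition $\omega_1\leq\omega(t)\leq\omega_2$, where $0<\omega_1\leq\gamma^{-2}$ and $\omega_2\geq1$.
\end{prob}

Without the bound on the length, Problem \ref{prob:bounded} is the problem of \cite{Stefanatos16}.

\section{Optimal Solution}
\label{sec:solution}

Let $\theta(t)=\int_0^t x_1^{-2}\,dt'$. By (\ref{system}), the function $x_1e^{i\theta}$ solves the classical equation
\begin{equation}
\label{linear}
\ddot y+\omega^2y=0.
\end{equation}
A maximal subinterval of $(0,T)$ with constant frequency will be called a \emph{segment}, and the product of its frequency and duration its \emph{phase}. On a segment $x_2^2+\omega^2x_1^2+x_1^{-2}$ is constant, and if $x(t')=(\kappa,\xi\kappa)$ then
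\begin{equation}
\label{flow}
x_1(t'+t)\,e^{i[\theta(t'+t)-\theta(t')]}=\kappa\cos\omega t+\Big(\xi\kappa+\frac{i}{\kappa}\Big)\frac{\sin\omega t}{\omega}.
\end{equation}
In particular, at a positive or negative time $t$ counted from a point $(\beta,0)$,
\begin{equation}
\label{axis}
x_1^2=\beta^2\cos^2\omega t+\frac{\sin^2\omega t}{\beta^2\omega^2},\qquad
x_1x_2=\frac12\Big(\frac{1}{\beta^2\omega}-\beta^2\omega\Big)\sin2\omega t.
\end{equation}
A \emph{quarter period} $\pi/(2\omega)$ thus takes $(\beta,0)$ to $(1/(\beta\omega),0)$.

For any transition we single out the real solution $y_*=x_1\cos(\theta-\theta(T))$ of (\ref{linear}). It satisfies
\begin{equation}
\label{ystar}
\dot y_*^2+y_*^2=1\ \text{ for } t\leq0,\qquad y_*(T)=\gamma,\qquad \dot y_*(T)=0.
\end{equation}
We denote by $t_0\geq-\pi$ its last zero before $T$, and put $V=\dot y_*(t_0)$. On $[t_0,T]$ the function $y_*$ is concave and increasing.

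\begin{lem}
\label{lem:energy}
For every $t$, $\ \dot y_*^2(t)+\omega^2(t)y_*^2(t)\leq\exp\big(2\,dv^+((-\infty,t])\big)$.
\end{lem}

\begin{IEEEproof}
Suppose that $\omega$ is a step function. For any real solution of (\ref{linear}), the quantity $\dot y^2+\omega^2y^2$ is constant between jumps. It does not increase at a downward jump, and it grows at most by the factor $e^{2\delta}$ when $v$ jumps up by $\delta$. In general, sample $\omega$ on finer and finer partitions ending at $t$. This does not increase the upward variation, and the solutions with the initial data of $y_*$ converge to $y_*$ in $C^1$.
\end{IEEEproof}

\begin{prop}
\label{prop:bounds}
Both problems have optimal controls, and
\begin{equation}
\label{bounds}
\gamma e^{-U}\arccos\frac1\gamma\ \leq\ T_*(\gamma,U)\ \leq\ T_Q:=\frac\pi2(\gamma+1)e^{-U}.
\end{equation}
Moreover, every transition with upward variation at most $U$ satisfies
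\begin{equation}
\label{lastquarter}
T-t_0\geq\frac\pi2\gamma e^{-U}.
\end{equation}
\end{prop}

\begin{IEEEproof}
A quarter period at frequency $e^U$, followed by a quarter period at frequency $e^U/\gamma$, leads from $(1,0)$ through $(e^{-U},0)$ to $(\gamma,0)$. Its upward variation is $U$ and its duration is $T_Q$. A single quarter period at frequency $1/\gamma$ is admissible in both problems. By Helly's theorem a minimizing sequence has a pointwise convergent subsequence. The constraints pass to the limit, and so do the solutions of (\ref{linear}), in $C^1$. Hence the minima exist.

For the lower bounds let $k=\exp dv^+((t_0,T])\geq1$. Lemma \ref{lem:energy} gives $kV\leq e^U$. Fix $t\in(t_0,T)$, write $Y=y_*^2(t)$ and $W=\dot y_*^2(t)$, and let $a$ be the infimum of $\omega$ on $(t_0,t)$. Then $\omega\leq ka$ on $(t,T)$. Integrating $d(\dot y_*^2)=-\omega^2d(y_*^2)$ over these two intervals, we get
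\[
V^2-W\geq a^2Y,\qquad W\leq k^2a^2(\gamma^2-Y).
\]
Therefore $WY\leq k^2(V^2-W)(\gamma^2-Y)\leq(e^{2U}-W)(\gamma^2-Y)$, which says that
\[
\dot y_*\leq e^U\sqrt{1-y_*^2/\gamma^2}\qquad\text{on }(t_0,T).
\]
Integration gives $T-t\geq\gamma e^{-U}\arccos(y_*(t)/\gamma)$ for $t\in[t_0,T]$. The choice $t=t_0$ is (\ref{lastquarter}). The choice $t=\max(t_0,0)$, where $y_*\leq1$, gives (\ref{bounds}).
\end{IEEEproof}

The length constraint is not pointwise, so the maximum principle does not apply in its usual form. We derive the necessary conditions directly.

\begin{prop}
\label{prop:necessary}
An optimal control for Problem \ref{prob:free} is a step function with upward variation exactly $U$, and it jumps at $0$ and at $T$. There are constants $\sigma\geq0$ and $\theta_0$ such that, with $\psi=\theta-\theta_0$ and
\begin{equation}
\label{p}
p(t)=\sigma t-\tfrac12\big(x_1x_2\sin2\psi+\cos2\psi\big),
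\end{equation}
upward jumps occur only where $p$ attains its minimum over $[0,T]$, and downward jumps only where it attains its maximum. At an intermediate jump, one with $0<t<T$, we have
\begin{align}
\cos2\psi&=1, & x_2/x_1&=\sigma, & p&=\sigma t-\tfrac12 &&\text{if it is upward},\label{up}\\
\cos2\psi&=-1, & x_2/x_1&=-\sigma, & p&=\sigma t+\tfrac12 &&\text{if it is downward}.\label{down}
\end{align}
\end{prop}

\begin{IEEEproof}
Write (\ref{system}) as $\dot x=F(x,v)$. Let $\mathcal V$ be the convex set of logarithms of controls of duration $T$ and length at most $\Lambda+2U$. Let $\mathcal C$ be the convex set of pairs $(\tilde v-v,h)$, where $\tilde v\in\mathcal V$, $\|h\|_\infty<1/2$ and $\int_0^Th\,dt<0$. Denote by $\mathcal E(\tilde v-v,h)$ the value at time $T$ of the solution of $\dot x=(1+h)F(x,\tilde v)$, $x(0)=(1,0)$. The factor $1+h$ is a change of time, which preserves the length and shortens the duration. By optimality, $\mathcal E\neq(\gamma,0)=\mathcal E(0)$ on $\mathcal C$.

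The map $\mathcal E$ is continuously differentiable near $0$ in $L^\infty\times L^\infty$. Suppose that $0$ were an interior point of the convex set $D\mathcal E(0)\,\mathcal C\subset\mathbb R^2$. Choose a triangle in $\mathcal C$ whose image has $0$ in its interior. On this triangle the maps $z\mapsto[\mathcal E(\varepsilon z)-\mathcal E(0)]/\varepsilon$ converge uniformly to $D\mathcal E(0)$, so by Brouwer's theorem they have a zero for small $\varepsilon>0$. Since $\varepsilon z\in\mathcal C$, this is a contradiction. Hence some covector $\lambda(T)\neq0$ is nonpositive on $D\mathcal E(0)\,\mathcal C$. If $\lambda(t)$ is the corresponding solution of the adjoint equation, then
\begin{equation}
\label{multiplier}
\int_0^T2\omega^2\Phi\,(\tilde v-v)\,dt+\int_0^THh\,dt\leq0\quad\text{on }\mathcal C,
\end{equation}
where $\Phi=-\lambda_2x_1$ and $H=\lambda\cdot F(x,v)$. Taking $\tilde v=v$ shows that $H$ equals a constant $\sigma\geq0$ almost everywhere.

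The adjoint equation reads $\lambda_1=-\dot\lambda_2$, $\ddot\lambda_2+(\omega^2+3x_1^{-4})\lambda_2=0$, and $x_1e^{2i\theta}$ solves the latter. After a positive rescaling of $\lambda$ we thus have $\lambda_2=-\frac12x_1\sin2\psi$ for some $\theta_0$. Direct computation gives
\[
\Phi=\tfrac12x_1^2\sin2\psi,\qquad
H=\tfrac12\big(x_2^2+\omega^2x_1^2-x_1^{-2}\big)\sin2\psi+\frac{x_2}{x_1}\cos2\psi,\qquad
\ddot\Phi=2H-4\omega^2\Phi .
\]
The function (\ref{p}) is $\sigma t-\dot\Phi/2$, so $\dot p=2\omega^2\Phi$. As $\psi$ is strictly increasing, $\Phi$ has finitely many zeros, and $p$ is strictly monotone between them.

Let $h\to0$ in (\ref{multiplier}) and integrate by parts. We find that $v$ maximizes $-\int_{[0,T]}p\,d\tilde v$ over $\mathcal V$. If $\tilde v$ has upward variation $\tilde U\leq U$, then
\[
-\int p\,d\tilde v\leq(\Lambda+\tilde U)\max p-\tilde U\min p\leq(\Lambda+U)\max p-U\min p,
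\]
and a $\tilde v$ with at most two jumps attains the last value. Equality must therefore hold for $v$. So its upward variation is $U$, and $dv^+$, $dv^-$ are supported on the finite sets where $p$ is minimal and maximal, respectively. Intermediate minima of $p$ have $\cos2\psi=1$, and intermediate maxima have $\cos2\psi=-1$. With $H=\sigma$ this gives (\ref{up}) and (\ref{down}). Finally, without a jump at $0$ or at $T$, the first or last segment would be spent at rest and could be deleted.
\end{IEEEproof}

When $\sigma>0$, the term $\sigma t$ in (\ref{up}) and (\ref{down}) allows at most one intermediate jump in each direction. The difficult case is the pattern (up, down, up, down). We will exclude it by constructing a faster transition from a classical solution.

\begin{lem}[Comparison]
\label{lem:comparison}
Let $0<b<c$ and $0<\tau_1<\tau$, and let $y$ solve (\ref{linear}) with $\omega=b$ on $(0,\tau_1)$ and $\omega=c$ on $(\tau_1,\tau)$. Suppose that $y(0)=0$, $y>0$ on $(0,\tau]$ and $\dot y(\tau)=0$. Then there is a transition with upward variation $\ln(c/b)$ and duration less than $\gamma\tau\dot y(0)/y(\tau)$.
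\end{lem}

\begin{IEEEproof}
Rescaling $y$ and $t$ changes neither $c/b$ nor $\tau\dot y(0)/y(\tau)$, so we may assume $\dot y(0)=1$ and $y(\tau)=\gamma$. With $Y=y^2(\tau_1)\in(0,\gamma^2)$ we have
\[
\dot y^2(\tau_1)=1-b^2Y=c^2(\gamma^2-Y),
\]
which implies $b<1/\gamma<c$. The phases $b\tau_1$ and $c(\tau-\tau_1)$ lie in $(0,\pi/2)$, and their squared sines are $b^2Y$ and $1-Y/\gamma^2$. Put $d=1-\gamma^{-2}$ and define $\phi_1,\phi_2\in(0,\pi/2)$ by
\[
\sin^2\phi_1=\frac{d}{1-b^2}\,b^2Y,\qquad
\sin^2\phi_2=\frac{d}{1-c^{-2}\gamma^{-4}}\Big(1-\frac{Y}{\gamma^2}\Big).
\]
Both prefactors are less than one, so $\phi_1/b+\phi_2/c<\tau$. Run (\ref{system}) forward from $(1,0)$ with frequency $b$ and phase $\phi_1$, and backward from $(\gamma,0)$ with frequency $c$ and phase $\phi_2$. By (\ref{axis}) and the first integral, both runs end at the point with
\[
x_1^2=1+dY,\qquad x_2^2+x_1^{-2}=1-db^2Y,\qquad x_2>0.
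\]
Together they form a transition, whose only upward jump is from $b$ to $c$.
\end{IEEEproof}

\begin{lem}[Exclusion of four jumps]
\label{lem:four}
An optimal control for Problem \ref{prob:free} with $\sigma>0$ cannot have the jump pattern (up, down, up, down).
\end{lem}

\begin{IEEEproof}
Suppose that it does. Let the three segments have frequencies $a,b,c$, durations $\tau_a,\tau_b,\tau_c$ and phases $\phi_a,\phi_b,\phi_c$. Thus $a>1$, $c>\gamma^{-2}$ and $b<\min(a,c)$. Let $t_1<t_2$ be the intermediate jump times and $\kappa_j=x_1(t_j)$. Then
\[
p(0)=p(t_2)=\min p,\qquad p(t_1)=p(T)=\max p .
\]

\emph{Step 1: the extremal equations.} At any time with $\cos2\psi=\pm1$ we have $p=\sigma t\mp\frac12$. Hence $\cos2\psi=1$ cannot occur in $[0,t_2)$, and $\cos2\psi=-1$ cannot occur in $(t_1,T]$. It follows that $\theta$ increases by exactly $\pi/2$ on the middle segment, and by angles $\psi_a,\psi_c\in(0,\pi/2)$ on the first and last. Evaluating $\Delta=\max p-\min p$ on each segment with (\ref{p}), we get
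\begin{equation}
\label{balance}
\Delta=\sigma\tau_a+\sin^2\psi_a=1-\sigma\tau_b=\sigma\tau_c+\sin^2\psi_c .
\end{equation}
In particular $\Delta<1$ and
\begin{equation}
\label{bc}
\sigma(\tau_b+\tau_c)=\cos^2\psi_c .
\end{equation}

The solution $y=x_1\sin(\theta-\theta(t_1))$ of (\ref{linear}) is positive on $(t_1,T]$. It has $y(t_1)=0$, $\dot y(t_1)=1/\kappa_1$, $y(t_2)=\kappa_2$ and $\dot y(t_2)=\sigma\kappa_2$. On the middle segment it equals $\sin(b(t-t_1))/(b\kappa_1)$, so
\begin{equation}
\label{middle}
0<\phi_b<\frac\pi2,\qquad\cot\phi_b=\frac\sigma b,\qquad\kappa_1^2\kappa_2^2(\sigma^2+b^2)=1 .
\end{equation}

For the outer segments, let $(\beta,\omega,\tau,\phi,\psi,\kappa)$ now stand for either $(1,a,\tau_a,\phi_a,\psi_a,\kappa_1)$ or $(\gamma,c,\tau_c,\phi_c,\psi_c,\kappa_2)$. By (\ref{flow}),
\begin{equation}
\label{outer0}
\kappa\cos\psi=\beta\cos\phi,\qquad \kappa\sin\psi=\frac{\sin\phi}{\beta\omega}.
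\end{equation}
Thus $\tan\phi=R\tan\psi$ with $R=\beta^2\omega>1$, and $0<\psi<\phi<\pi/2$. From (\ref{axis}), $\sigma\kappa^2=(R-1/R)\sin\phi\cos\phi$. With $P=\sin^2\phi$, $S=\sin^2\psi$ and $g=2\phi/\sin2\phi>1$, this becomes
\begin{equation}
\label{outer}
\sigma\beta^2=(R^2-1)\sin\psi\cos\psi=\frac{P-S}{1-P}\cot\psi,\qquad \sigma\tau=g\,(P-S).
\end{equation}

\emph{Step 2: $\psi_c<\pi/4$.} By (\ref{balance}) and (\ref{outer}), $\Delta=P+(g-1)(P-S)$ on both outer segments. Hence $P<\Delta$ and
\[
S=P-\frac{\Delta-P}{g-1},\qquad \sigma\beta^2=\frac{\Delta-P}{1-P}\cdot\frac{\cot\psi}{g-1}.
\]
Both $P$ and $g$ increase with $\phi$. For fixed $\Delta<1$, the first formula shows that $\psi$ increases with $\phi$, and the second then shows that $\sigma\beta^2$ decreases. Since $\sigma\gamma^2>\sigma$, we conclude that $\psi_c<\psi_a$.

Next, (\ref{outer0}) gives $\kappa^{-2}=\beta^{-2}\cos^2\psi+\beta^2\omega^2\sin^2\psi$. Subtracting twice this from the first integral, we find
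\[
\kappa^2(\sigma^2+\omega^2)-\kappa^{-2}=(\beta^2\omega^2-\beta^{-2})\cos2\psi .
\]
If $\psi_c\geq\pi/4$, then also $\psi_a>\pi/4$, so $\kappa_1^4(\sigma^2+a^2)\leq1$ and $\kappa_2^4(\sigma^2+c^2)\leq1$. As $b<\min(a,c)$, this contradicts (\ref{middle}).

\emph{Step 3: the first segment gains less than it costs.} By (\ref{bc}) and Step 2, $\sigma(\tau_b+\tau_c)>1/2$. Also $\sigma\tau_b=\phi_b\cot\phi_b$ and $\sigma\tau_c<\sigma\pi/(2b)=(\pi/2)\cot\phi_b$. Suppose that $\sigma\tau_b\leq1/5$. Since $\phi\cot\phi$ is decreasing, we would have $\phi_b>\pi/3$, hence $\sigma\tau_c<\frac32\sigma\tau_b$ and $\sigma(\tau_b+\tau_c)<1/2$, a contradiction. So $\sin^2\phi_a<\Delta<4/5$. This gives $\tan\phi_a<2$ and $\phi_a\cot\phi_a>\frac12\arctan2>\frac12$. By (\ref{outer0}) and (\ref{outer}),
\[
\sigma\tau_a=\phi_a\cot\phi_a\,(\kappa_1^{-2}-1)>\tfrac12(\kappa_1^{-2}-1)\geq\kappa_1^{-1}-1 .
\]
Since $\sigma(\tau_b+\tau_c)<1$, we obtain
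\begin{equation}
\label{first}
\frac{\tau_b+\tau_c}{\kappa_1}<(1+\sigma\tau_a)(\tau_b+\tau_c)<T .
\end{equation}

\emph{Step 4: a faster transition.} The solution $y$ of Step 1 has $\dot y(t_2)>0$, $y(T)=\gamma\cos\psi_c$ and $\dot y(T)=-\sin\psi_c/\gamma<0$. It therefore reaches its maximum $y_m$ at a time $T-\epsilon/c$ inside the last segment, where
\[
y_m\cos\epsilon=\gamma\cos\psi_c,\qquad \tan\epsilon=\frac{\tan\psi_c}{R},\qquad R=\gamma^2c .
\]
Thus $0<\epsilon<\psi_c$ and $\rho:=\gamma/y_m=\cos\epsilon/\cos\psi_c>1$. By (\ref{outer}),
\[
\frac{\sigma\epsilon}{c}=\epsilon\Big(R-\frac1R\Big)\sin\psi_c\cos\psi_c
=\frac{2\epsilon}{\sin2\epsilon}\big(\cos^2\epsilon-\cos^2\psi_c\big)\geq(\rho^2-1)\cos^2\psi_c .
\]
The rise time of $y$ is $\tau'=\tau_b+\tau_c-\epsilon/c$. Using (\ref{bc}), and $\rho(2-\rho^2)\leq1$ for $\rho\geq1$, we get
\[
\tau'\leq(2-\rho^2)(\tau_b+\tau_c)\leq(\tau_b+\tau_c)/\rho .
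\]
Apply Lemma \ref{lem:comparison} to $y$ on $[t_1,t_1+\tau']$. It gives a transition with upward variation $\ln(c/b)\leq U$ and duration less than $\rho\tau'/\kappa_1$. By (\ref{first}) this is less than $T$, contrary to optimality.
\end{IEEEproof}

We can now state the main result. For $U>0$ and $0\leq q\leq U$, put
\[
s_0=\sinh(U+\ln\gamma),\qquad s_1=\sinh q,\qquad s_2=\sinh(U-q),\qquad s_3=\sinh\ln\gamma,
\]
and define $\alpha_1,\alpha_2,\alpha_3\in[0,\pi/2]$ by
\begin{equation}
\label{angles}
\tan^2\alpha_1=\frac{s_2s_3}{s_0s_1},\qquad
\tan^2\alpha_2=\frac{s_1s_3}{s_0s_2},\qquad
\tan^2\alpha_3=\frac{s_1s_2}{s_0s_3}.
\end{equation}
A zero denominator means that the angle is $\pi/2$.

\begin{theorem}
\label{thm:main}
For $U=0$ the unique optimal control of Problem \ref{prob:free} is a quarter period at frequency $1/\gamma$, and $T_*=\pi\gamma/2$. For $U>0$ every optimal control has exactly three jumps and, for some $q\in[0,U]$, is of one of the following types.
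\begin{enumerate}
\item[A.] (Down, up, down.) Frequency $e^{-q}/\gamma$ with phase $\alpha_1$, then frequency $e^{U-q}/\gamma$ with phase $\alpha_2$.
\item[B.] (Up, down, down.) Frequency $e^{U}$ with phase $\alpha_1$, then frequency $e^{U-q}/\gamma$ with phase $\pi/2+\alpha_3$.
\end{enumerate}
The minimum time is
\begin{equation}
\label{value}
T_*(\gamma,U)=\min_{0\leq q\leq U}\ \min\Big\{\gamma e^{q}\big(\alpha_1+e^{-U}\alpha_2\big),\ \ e^{-U}\Big[\alpha_1+\gamma e^{q}\Big(\frac\pi2+\alpha_3\Big)\Big]\Big\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Consider an optimal control. If it has no intermediate jump, then by (\ref{axis}) it is a quarter period at frequency $1/\gamma$. Its upward variation is zero, so $U=0$ by Proposition \ref{prop:necessary}.

Suppose from now on that there is an intermediate jump. Let $a\neq1$ and $c\neq\gamma^{-2}$ be the frequencies of the first and last segments. Clearly $a\leq e^U$, while Lemma \ref{lem:energy} and (\ref{ystar}) give $c\gamma\leq e^U$. If both segments last at least a quarter period, then
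\begin{equation}
\label{long}
T\geq\frac{\pi}{2a}+\frac{\pi}{2c}\geq T_Q\geq T .
\end{equation}
In that case there is no other segment, $a=e^U$ and $c=e^U/\gamma$, so $U>0$ and the pattern is (up, down, down). This covers $\sigma=0$, since then all intermediate jumps have $x_2=0$.

Let $\sigma>0$. By (\ref{up}) and (\ref{down}) there is at most one intermediate jump in each direction. By (\ref{p}), $p(0)\leq\frac12$ and $p(T)\geq\sigma T-\frac12$. An intermediate downward jump therefore implies $p(0)<\max p$, so that the initial jump is upward. Likewise an intermediate upward jump implies $p(T)>\min p$, so that the final jump is downward. In either case $U>0$, which completes the proof for $U=0$.

With two intermediate jumps the pattern is (up, down, up, down) or (up, up, down, down). The first is excluded by Lemma \ref{lem:four}. In the second, the first segment has $a>1$ and ends with $x_2>0$, while the last has $c>\gamma^{-2}$ and begins with $x_2<0$. By (\ref{axis}) both last more than a quarter period, which contradicts (\ref{long}).

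There are thus three jumps of $v$, with signed sizes $\delta_0,\delta_1,\delta_2$, and two segments with phases $\phi_1,\phi_2$. The phases are less than $\pi$, since a full period of (\ref{system}) could be deleted. Write $z_1=x_1^2$ and $z_2=x_2^2+x_1^{-2}$ at the intermediate jump. Computing them from each end, we have
\begin{align*}
az_1&=\cosh\delta_0+\sinh\delta_0\cos2\phi_1, & z_2/a&=\cosh\delta_0-\sinh\delta_0\cos2\phi_1,\\
cz_1&=\cosh\delta_2-\sinh\delta_2\cos2\phi_2, & z_2/c&=\cosh\delta_2+\sinh\delta_2\cos2\phi_2,
\end{align*}
and
\begin{equation}
\label{signs}
x_1x_2=-\sinh\delta_0\sin2\phi_1=-\sinh\delta_2\sin2\phi_2 .
\end{equation}
Since $c/a=e^{\delta_1}\neq1$, the two segments join if and only if the two expressions in (\ref{signs}) have the same sign and
\begin{align}
\cosh\delta_2&=\cosh\delta_0\cosh\delta_1+\sinh\delta_0\sinh\delta_1\cos2\phi_1,\label{cos1}\\
\cosh\delta_0&=\cosh\delta_1\cosh\delta_2+\sinh\delta_1\sinh\delta_2\cos2\phi_2.\label{cos2}
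\end{align}
These are laws of cosines for a hyperbolic triangle, possibly degenerate, with sides $|\delta_0|,|\delta_1|,|\delta_2|$. A single downward jump would have size $\Lambda+U$, more than the sum $U$ of the other two, which is impossible. Only the patterns (down, up, down) and (up, down, down) remain.

The upward jump has size $U$. By the triangle inequality the two downward jumps have sizes $\ln\gamma+q$ and $\ln\gamma+U-q$, in this order, for some $q\in[0,U]$. The semiperimeter is $U+\ln\gamma$, and (\ref{angles}) are the half-angle formulas of this triangle. The angles $2\alpha_1,2\alpha_2,2\alpha_3$ are opposite to the second downward jump, the first downward jump and the upward jump, respectively.

For the first pattern, (\ref{cos1}) and (\ref{cos2}) give $\cos2\phi_1=\cos2\alpha_1$ and $\cos2\phi_2=\cos2\alpha_2$. Here $x_2\geq0$ by (\ref{up}), so (\ref{signs}) selects $\phi_1=\alpha_1$ and $\phi_2=\alpha_2$. For the second pattern, $\cos2\phi_1=\cos2\alpha_1$ and $\cos2\phi_2=-\cos2\alpha_3$. Here $x_2\leq0$, which selects $\phi_1=\alpha_1$ and $\phi_2=\pi/2+\alpha_3$. Conversely, for every $q$ both controls satisfy the joining conditions and have upward variation at most $U$. Adding the durations gives (\ref{value}).
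\end{IEEEproof}

\begin{cor}
\label{cor:limit}
In the original units, every transition of length $L$ satisfies (\ref{intro}). The least duration at length at most $L$, where $L\geq\Lambda$, satisfies
\[
\Big|\frac{2}{\pi}\,\omega_f\,e^{L/2}\,T_*-1\Big|\leq\sqrt{\frac{\omega_f}{\omega_0}} .
\]
Every monotone transition takes at least $\pi/(2\sqrt{\omega_0\omega_f})$, and this value is attained.
\end{cor}

\begin{IEEEproof}
For $L=\Lambda+2U$ we have $\gamma e^{-U}/\omega_0=e^{-L/2}/\omega_f$. The first two claims follow from (\ref{bounds}) and $\gamma\arccos(1/\gamma)\geq\frac\pi2(\gamma-1)$. The last is the case $U=0$ of Theorem \ref{thm:main}.
\end{IEEEproof}

\begin{rem}
Both types occur. Type A has the form of the protocol of \cite{Salamon09}. Along it $x_2\geq0$, so $x_2^2+x_1^{-2}\leq1$ and the duration is at least $\sqrt{\gamma^2-1}$. Hence type B is optimal whenever $T_Q<\sqrt{\gamma^2-1}$. On the other hand, type B takes at least $\frac\pi2\gamma e^{-U}$, while for fixed $0<q<U$ the duration of type A tends to zero as $\gamma\to1$. So for each $U>0$ type A is optimal when $\gamma$ is close to $1$.
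\end{rem}

\section{Asymptotic Solution with Frequency Bounds}
\label{sec:bounded}

Type B spends its whole upward variation on one initial compression. Under a bound $\omega\leq\omega_2$ the compression has to be spread over many oscillations. The candidates are the spirals of \cite{Stefanatos16}, with the lower frequency raised in order to save length. We parametrize them as follows. Let
\[
f(\nu)=\tfrac12\ln(1+\nu^2)+\frac{\arctan\nu}{\nu},
\]
and note that $\nu f'(\nu)=1-\nu^{-1}\arctan\nu$ increases from $0$ to $1$. For $\nu_1>0$ put $\mu=\nu_1f'(\nu_1)$, and define $\nu_2$ by
\begin{equation}
\label{nu2}
f(\nu_2)-\frac{\pi}{\nu_2}-\mu\ln\nu_2=f(\nu_1)-\mu\ln\nu_1 .
\end{equation}
The derivative of the left side with respect to $\ln\nu_2$ is $1-\mu+(\pi-\arctan\nu_2)/\nu_2>1-\mu>0$. So there is a unique solution. It exceeds $\nu_1$ and depends continuously on $\nu_1$. Finally, set
\begin{equation}
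\label{parameters}
\sigma=\frac{\omega_2}{\nu_2},\qquad G=\frac12\ln\frac{1+\nu_2^2}{1+\nu_1^2},\qquad
\eta(\nu_1)=\frac{\ln(\nu_2/\nu_1)}{G},\qquad K(\nu_1)=\nu_2\big[1-\mu\,\eta(\nu_1)\big].
\end{equation}
In this section $\sigma$ is defined by (\ref{parameters}). It will again be the slope of the switching lines. Let $k_*\approx3.591$ be the root of $\ln k=1+1/k$.

\begin{lem}
\label{lem:parameters}
The function $\eta(\nu_1)$ takes every value in $(1,\infty)$, and $\nu_2(1-\mu)\to\pi k_*/2$ as $\nu_1\to\infty$.
\end{lem}

\begin{IEEEproof}
As $\nu_1\to0$ we have $\mu\to0$ and $\mu\ln\nu_1\to0$. Hence $\nu_2$ tends to the positive root of $f(\nu)-\pi/\nu=1$, and $\eta\to\infty$. Next, $1/\eta$ is the mean of $\nu^2/(1+\nu^2)$ over $[\nu_1,\nu_2]$ with respect to $d\ln\nu$, so $\eta\to1$ as $\nu_1\to\infty$. The first claim follows by continuity. For large $\nu$ we have $f(\nu)=\ln\nu+\pi/(2\nu)+O(\nu^{-2})$. With $k=\nu_2/\nu_1>1$, equation (\ref{nu2}) multiplied by $2\nu_1/\pi$ becomes
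\[
\big(1+O(\nu_1^{-1})\big)\ln k=1+1/k+O(\nu_1^{-1}).
\]
Thus $k\to k_*$ and $\nu_2(1-\mu)=k\arctan\nu_1\to\pi k_*/2$.
\end{IEEEproof}

\begin{lem}[Gain between two zeros]
\label{lem:gain}
Let $\omega\leq\omega_2$, and let $t'<t''$ be consecutive zeros of a nonzero real solution $y$ of (\ref{linear}). For every $\nu_1>0$,
\[
\ln\Big|\frac{\dot y(t'')}{\dot y(t')}\Big|\leq\sigma(t''-t')+\mu\,dv^+((t',t'')).
\]
\end{lem}

\begin{IEEEproof}
The ratio $\xi=\dot y/y$ satisfies $\dot\xi=-\xi^2-\omega^2$ and decreases from $+\infty$ to $-\infty$. Let $t_s$ be the time at which $\xi=\sigma$. Let $a$ be the infimum of $\omega$ on $(t',t_s)$, and $c$ its supremum on $(t_s,t'')$. Then $c\leq\omega_2$ and $\ln(c/a)\leq dv^+((t',t''))$. For a constant $w>0$, and with $\arccot$ taking values in $(0,\pi)$, put
\[
W_w=\tfrac12\ln(\dot y^2+w^2y^2)+\frac\sigma w\arccot\frac\xi w-\sigma t,
\qquad\text{so that}\qquad
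\dot W_w=\frac{(w^2-\omega^2)(\xi-\sigma)}{\xi^2+w^2}.
\]
Thus $W_a$ is nonincreasing on $(t',t_s)$, and $W_c$ is nonincreasing on $(t_s,t'')$. Since $W_c(t_s)-W_a(t_s)=f(c/\sigma)-f(a/\sigma)$, we obtain
\[
\ln\Big|\frac{\dot y(t'')}{\dot y(t')}\Big|-\sigma(t''-t')-\mu\ln\frac ca
\leq\Big[f\Big(\frac c\sigma\Big)-\frac{\pi\sigma}{c}-\mu\ln\frac c\sigma\Big]-\Big[f\Big(\frac a\sigma\Big)-\mu\ln\frac a\sigma\Big].
\]
The first bracket increases with $c/\sigma\leq\nu_2$. The second is smallest at $a/\sigma=\nu_1$, because $\nu f'(\nu)$ is increasing. By (\ref{nu2}) the right side is at most zero.
\end{IEEEproof}

\begin{lem}[Compression]
\label{lem:compression}
For $0<\beta\leq1/\omega_2$, the point $(\beta,0)$ can be reached from $(1,0)$ with frequencies in $[\omega_2/k_*,\omega_2]$, ending at frequency $\omega_2$, with upward variation $\ln(1/\beta)$ and in time at most $\frac{\pi}{2\omega_2}\big[k_*\ln(1/\beta)+k_*+2\big]$.
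\end{lem}

\begin{IEEEproof}
A quarter period at frequency $\omega_2$ leads to $(1/\omega_2,0)$, with upward variation $\ln\omega_2$. A quarter period at $\omega_2/k$ followed by one at $\omega_2$ divides $x_1$ by $k$. This pair adds $\ln k$ to the upward variation and takes the time $\pi(k+1)/(2\omega_2)$. Use $n=\lceil\ln(1/(\omega_2\beta))/\ln k_*\rceil$ such pairs, with $k^n=1/(\omega_2\beta)$ and $1\leq k\leq k_*$, and recall that $(k_*+1)/\ln k_*=k_*$.
\end{IEEEproof}

\begin{theorem}
\label{thm:bounded}
For all $\gamma>1$, $U\geq0$ and $\nu_1>0$, the minimum time of Problem \ref{prob:bounded} satisfies
\begin{equation}
\label{dual}
T_{\rm b}(\gamma,U)\geq\frac{1+\ln(\sigma\gamma)-\mu U}{\sigma}-\pi .
\end{equation}
Fix $\omega_2\geq1$ and $\eta>0$, and let $U=\eta\ln\gamma$, so that the length constraint is $L\leq(1+\eta)\Lambda$. Then as $\gamma\to\infty$, uniformly in $\omega_1\in(0,\gamma^{-2}]$,
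\begin{align}
T_{\rm b}&=\frac\pi2\gamma^{1-\eta}+\Big(\frac{\pi k_*}{2\omega_2}+o(1)\Big)\eta\ln\gamma &&\text{if }\eta\leq1,\label{sub}\\
T_{\rm b}&=\frac{K(\nu_1)}{\omega_2}\ln\gamma+O(1) &&\text{if }\eta>1,\label{super}
\end{align}
where in (\ref{super}) $\nu_1$ is any solution of $\eta(\nu_1)=\eta$.
\end{theorem}

\begin{IEEEproof}
Take an optimal control, of duration $T$. The solution $y_*$ has a zero in $[-\pi,0)$, at which $|\dot y_*|=1$. Summing Lemma \ref{lem:gain} from this zero up to $t_0$, we get
\begin{equation}
\label{sum}
\ln V\leq\sigma(t_0+\pi)+\mu U .
\end{equation}
Concavity gives $\gamma\leq V(T-t_0)$, and $\ln[\sigma(T-t_0)]\leq\sigma(T-t_0)-1$. Together with (\ref{sum}), these prove (\ref{dual}).

Let $\eta\leq1$ and let $\gamma$ be large. Compress to $\beta=\gamma^{-\eta}$ by Lemma \ref{lem:compression}, and finish with a quarter period at frequency $\gamma^{\eta-1}$. The last two jumps are downward, and all frequencies lie in $[\gamma^{-2},\omega_2]$. This proves the upper bound in (\ref{sub}). It follows that an optimal control has $V\geq\gamma/(T+\pi)$ with $T=O(\gamma^{1-\eta}\ln\gamma)$, so $\ln V\geq\eta\ln\gamma-O(\ln\ln\gamma)$. For each fixed $\nu_1$, inequality (\ref{sum}) then gives
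\[
t_0\geq\frac{\nu_2(1-\mu)}{\omega_2}\,\eta\ln\gamma-O(\ln\ln\gamma).
\]
Add (\ref{lastquarter}). By Lemma \ref{lem:parameters}, $\nu_2(1-\mu)$ can be made arbitrarily close to $\pi k_*/2$, and (\ref{sub}) follows.

Let $\eta=\eta(\nu_1)>1$. The lower bound in (\ref{super}) is (\ref{dual}). For the upper bound put $a=\sigma\nu_1<\omega_2$. A \emph{turn} consists of frequency $\omega_2$ with phase $\pi-\arctan\nu_2$, followed by frequency $a$ with phase $\arctan\nu_1$. These are the inter-switching times of \cite{Stefanatos16}. By (\ref{flow}), the first part takes $(\kappa,\sigma\kappa)$ to $(\kappa',-\sigma\kappa')$, and the second takes this point to $(\kappa'',\sigma\kappa'')$, where
\[
\kappa'=\frac{1}{\kappa\sqrt{\sigma^2+\omega_2^2}},\qquad
\kappa''=\frac{1}{\kappa'\sqrt{\sigma^2+a^2}}=e^G\kappa .
\]
By (\ref{nu2}), the duration $\tau$ of a turn satisfies $G-\sigma\tau=\mu\ln(\nu_2/\nu_1)$, that is, $\tau=KG/\omega_2$.

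We join four stages. First compress to $(\beta,0)$ by Lemma \ref{lem:compression}. Second, use frequency $a$ up to the point $(\kappa,\sigma\kappa)$, where $\kappa^2$ is the larger root of
\[
(\sigma^2+a^2)\kappa^4-(\beta^{-2}+a^2\beta^2)\kappa^2+1=0 .
\]
For small $\beta$ this point exists and is reached within a quarter period, and $\beta\kappa\to(\sigma^2+a^2)^{-1/2}$ as $\beta\to0$. Third, make $n$ turns, arriving at $x_1=\kappa_n=e^{nG}\kappa$. Fourth, use frequency $\omega_2$ until $x_2=0$, which takes less than a quarter period. The final point is $(\Gamma,0)$, where $\Gamma$ is the larger positive root of
\[
\omega_2^2\Gamma^2+\Gamma^{-2}=(\sigma^2+\omega_2^2)\kappa_n^2+\kappa_n^{-2}.
\]
So there are constants $\beta_0$ and $C$ such that, for $\beta\leq\beta_0$ and all $n\geq0$, the value $\Gamma$ is continuous in $\beta$ and
\[
|\ln\Gamma-nG-\ln(1/\beta)|\leq C .
\]

Fix $M$ with $M-C\geq\ln(1/\beta_0)$ and $(\eta-1)M\geq C+(1+\eta)G$. For large $\gamma$ take $n=\lfloor(\ln\gamma-M)/G\rfloor$. By the intermediate value theorem, $\Gamma=\gamma$ for some $\beta$ with $M-C\leq\ln(1/\beta)\leq M+G+C$. There are $n+1$ jumps from $a$ to $\omega_2$, each of size $\eta G$. The upward variation is therefore
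\[
\ln(1/\beta)+(n+1)\eta G\leq M+G+C+\eta(\ln\gamma-M)+\eta G\leq\eta\ln\gamma .
\]
The frequencies lie in $[\gamma^{-2},\omega_2]$ for large $\gamma$, and the duration is $n\tau+O(1)=(K/\omega_2)\ln\gamma+O(1)$.
\end{IEEEproof}

\begin{rem}
These results reconcile the power law of \cite{Rezek09} with the logarithmic law of \cite{Stefanatos17}. If $L-\Lambda$ stays bounded, the time is at least of order $\gamma$, which is the scaling used in \cite{Rezek09}, whatever the frequency bounds. As $L/\Lambda$ grows from $1$ to $2$, the exponent of $\gamma$ falls linearly from $1$ to $0$. By (\ref{intro}), no transition of duration $O(\ln\gamma)$ can have length less than $2\Lambda-2\ln\Lambda-O(1)$.
\end{rem}

\section{Examples}
\label{sec:examples}

Take $\gamma=8$, as in \cite{Stefanatos16}, so that $\Lambda\approx4.16$. The fastest monotone transition takes $4\pi\approx12.57$. For $\omega_1^2=0.0002$ and $\omega_2=1$, the optimal control found in \cite{Stefanatos16} has three intermediate switchings and takes $7.3863$. Its upward variation is $\ln5000\approx8.52$. By (\ref{bounds}), any transition that is as fast needs an upward variation of at least $0.448$, whatever frequencies it uses. If the frequency may be raised to $2$, the two quarter periods of Proposition \ref{prop:bounds} take $9\pi/4\approx7.07$, with upward variation $\ln2\approx0.693$.

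\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Coefficient of the Minimum Time $T_{\rm b}\sim K\ln\gamma/\omega_2$}
\label{table}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\nu_1$ & $\infty$ & $2$ & $1$ & $0.5$ & $0.25$\\
\hline
$L/\Lambda=1+\eta$ & $2$ & $2.07$ & $2.23$ & $2.53$ & $2.96$\\
\hline
$a/\omega_2$ & $0.278$ & $0.218$ & $0.167$ & $0.105$ & $0.058$\\
\hline
$K$ & $5.64$ & $4.77$ & $4.42$ & $4.21$ & $4.13$\\
\hline
\end{tabular}
\end{table}

Table \ref{table} lists rounded values obtained from (\ref{nu2}) and (\ref{parameters}). The column $\nu_1=\infty$ is the threshold case $\eta=1$ of (\ref{sub}). For comparison, the extremals analyzed in \cite{Stefanatos17} have $\omega_2=1$, duration asymptotic to about $5.01\ln\gamma$, and length of order $\Lambda^2$. For large $\gamma$, a length of $2.1\Lambda$ already allows a faster transition with the same frequency bounds. Little is gained by going beyond $3\Lambda$, since $K$ tends to about $4.10$ as $\nu_1\to0$.

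\section{Conclusion}
\label{sec:conclusion}

We found the exact trade-off between duration and thermodynamic length for transitions between thermal states of the parametric oscillator with real frequency. When only the length is bounded, three jumps always suffice. When the frequency is bounded as well, logarithmic cooling times require, to leading order, twice the length of a monotone expansion, and this length is enough. Our solution of the second problem is asymptotic, and its exact optimal controls at finite $\gamma$ remain to be classified. It would also be interesting to find the corresponding trade-off for traps that may become expulsive, where $\ln\omega$ is undefined and another notion of length is needed.

\begin{thebibliography}{99}

\bibitem{Weinhold75}
F. Weinhold, ``Metric geometry of equilibrium thermodynamics,'' \emph{J. Chem. Phys.}, vol. 63, p. 2479, 1975.

\bibitem{Salamon83}
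P. Salamon and R. S. Berry, ``Thermodynamic length and dissipated availability,'' \emph{Phys. Rev. Lett.}, vol. 51, p. 1127, 1983.

\bibitem{Salamon09}
P. Salamon, K. H. Hoffmann, Y. Rezek, and R. Kosloff, ``Maximum work in minimum time from a conservative quantum system,'' \emph{Phys. Chem. Chem. Phys.}, vol. 11, p. 1027, 2009.

\bibitem{Rezek09}
Y. Rezek, P. Salamon, K. H. Hoffmann, and R. Kosloff, ``The quantum refrigerator: The quest for absolute zero,'' \emph{EPL}, vol. 85, 30008, 2009.

\bibitem{Stefanatos16}
D. Stefanatos, ``Minimum-time transitions between thermal equilibrium states of the quantum parametric oscillator,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017; arXiv:1603.01545.

\bibitem{Stefanatos11}
D. Stefanatos, H. Schaettler, and J.-S. Li, ``Minimum-time frictionless atom cooling in harmonic traps,'' \emph{SIAM J. Control Optim.}, vol. 49, p. 2440, 2011.

\bibitem{Stefanatos17}
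D. Stefanatos, ``An exponential bound in the quest for absolute zero,'' arXiv:1706.07483, 2017.

\bibitem{ChenMuga10}
X. Chen and J. G. Muga, ``Transient energy excitation in shortcuts to adiabaticity for the time-dependent harmonic oscillator,'' \emph{Phys. Rev. A}, vol. 82, 053403, 2010; arXiv:1009.5582.

\bibitem{Stefanatos10}
D. Stefanatos, J. Ruths, and J.-S. Li, ``Frictionless atom cooling in harmonic traps: A time-optimal approach,'' \emph{Phys. Rev. A}, vol. 82, 063422, 2010.

\bibitem{Hoffmann13}
K. H. Hoffmann, B. Andresen, and P. Salamon, ``Optimal control of a collection of parametric oscillators,'' \emph{Phys. Rev. E}, vol. 87, 062106, 2013.

\bibitem{Visser99}
M. Visser, ``Some general bounds for one-dimensional scattering,'' \emph{Phys. Rev. A}, vol. 59, p. 427, 1999.

\bibitem{Macleod}
H. A. Macleod, \emph{Thin-Film Optical Filters}, 4th ed. Boca Raton: CRC Press, 2010.

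\bibitem{Sanchez12}
L. L. S\'anchez-Soto, J. J. Monz\'on, A. G. Barriuso, and J. F. Cari\~nena, ``The transfer matrix: A geometrical perspective,'' \emph{Phys. Rep.}, vol. 513, p. 191, 2012.

\bibitem{Casas17}
E. Casas, F. Kruse, and K. Kunisch, ``Optimal control of semilinear parabolic equations by BV-functions,'' \emph{SIAM J. Control Optim.}, vol. 55, p. 1752, 2017.

\bibitem{Andresen11}
B. Andresen, K. H. Hoffmann, J. Nulton, A. Tsirlin, and P. Salamon, ``Optimal control of the parametric oscillator,'' \emph{Eur. J. Phys.}, vol. 32, p. 827, 2011.

\bibitem{Chen10}
X. Chen, A. Ruschhaupt, S. Schmidt, A. del Campo, D. Gu\'ery-Odelin, and J. G. Muga, ``Fast optimal frictionless atom cooling in harmonic traps: Shortcut to adiabaticity,'' \emph{Phys. Rev. Lett.}, vol. 104, 063002, 2010.

\end{thebibliography}

\end{document}
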